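# Guided seeded watershed cuts match a high-confidence oracle up to a logarithmic factor under independent edge noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In guided interactive segmentation the computer chooses the nodes that the user has to label. Straehle et al. observed that guidance based on watershed cuts with random edge weights comes close to an oracle that knows the ground truth. We prove a version of this statement for exact segmentation, on every graph and for all independent edge weight distributions.

Let $k$ be the least number of seeds with which the oracle can give each of the $n$ nodes its true label with probability $1-\delta$, where $\delta=(\varepsilon/n)^{O(1)}$. We give a polynomial-time policy that, with probability $1-\varepsilon$, stops after $O(k\log(2n/k))$ label queries. If the ground truth is itself a draw of the stochastic watershed cut, the policy returns it exactly with probability $1-2\varepsilon$. The logarithmic factor, a polynomially small $\delta$ and the independence are each necessary, although the best exponent in $\delta$ remains open. The proof rests on a new inequality of Gomory–Hu type for percolation on arbitrary graphs.

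## 1 Introduction

A seeded segmentation algorithm turns a few user labels into a labeling of a whole image. In large volumes the user cannot easily see where the next label is needed, so the computer has to decide where to ask. Straehle et al. [1] proposed to base this decision on the *stochastic watershed cut*, the seeded watershed cut with independent random edge weights. On electron microscopy data their non-local estimators nearly matched a robot that could inspect the complete ground truth. A local estimator did much worse.

It is not clear why any query rule should be able to keep up with such an oracle. The oracle knows which ambiguities matter, while a query rule has to find this out. Exact Bayesian reasoning is not available, since even a single label probability is #P-hard to compute [1]. Moreover, adding a seed is not the same as conditioning on its label. When seeds are chosen in response to the ground truth, the stochastic watershed cut can become almost certain of a wrong answer (Section 3.3.2).

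We show that these obstacles cost only a logarithmic factor, provided the oracle must make the segmentation correct with high confidence. Our contributions are the following:

- For independent edge weights we give a policy that asks $O(k\log(2n/k))$ queries, where $k$ seeds allow the oracle to reach a polynomially small error probability at every node. With high probability the bound holds for all ground truths at once, and a ground truth drawn from the model is recovered exactly (Theorem 3.3).
- For weights confined to intervals, as in the experiments of [1], we obtain the same bound against an oracle that must be right for all weights in the intervals. This policy is deterministic and never errs on a ground truth produced by such weights (Theorem 3.6).
- We prove a percolation inequality: if any two terminals are disconnected with probability at least $\alpha$, then an average terminal is disconnected from all earlier ones with probability at least $\alpha^2$ divided by a polynomial (Theorem 3.7).
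- We show that no policy can avoid the logarithm, compete with an oracle whose error per node may be about $10/n$, or cope with arbitrary dependent weights (Section 4).

The policy is new, and we make no claim about the particular estimators of [1]. Our oracle places its seeds optimally. Unlike the robot in [1], it must also make the result confident.

## 2 Background and related work

A seeded watershed cut is given by a minimum spanning forest [2]. For fixed weights, Lotufo and Silva [3] determined the smallest seed sets that produce a prescribed segmentation. This is the oracle's problem without noise. The hardness result of [1] comes from two-terminal network reliability. That quantity can now be approximated efficiently, while approximating its complement is #BIS-hard [4]. The Probabilistic Watershed [5] obtains tractable label probabilities by changing the distribution of the forest. None of these works bounds the number of guided interactions, and we know of no earlier bound relative to the oracle.

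Active learning on graphs provides other guarantees. Exact recovery is possible with a number of queries governed by the size of the boundary and the balance of the segments [6, 7]. A boundary can be large even when two seeds suffice. Non-adaptive queries on trees are treated in [8]. General bounds for membership queries multiply a worst-case certificate size by the logarithm of the number of hypotheses [9], whereas our bound is nearly linear in the certificate size of the instance at hand. For minimum spanning trees with interval weights, competitive algorithms are known when the *weights* can be queried [10]. We can only query labels.

Our policy uses two known devices: nearest-neighbor prediction along a depth-first order of a tree [11], and heavy paths [12].

Theorem 3.7 is modeled on a consequence of the Gomory–Hu tree [13]. If any two of $N$ terminals are separated by a cut of weight at most $\lambda$, then the cuts isolating the single terminals can be chosen with total weight at most $2\lambda(N-1)$. Related counting arguments underlie cut sparsification [14]. They do not apply directly, because a disconnection probability can be far larger than the failure probability of any one cut. We use instead the correlation inequalities of Harris [15] and of van den Berg, Häggström and Kahn [16], and a lemma of Kozma and Nitzan [17]. Gladkov [18] proved related inequalities for three terminals.

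## 3 Guidance for stochastic watershed cuts

Section 3.1 defines the oracle and states the main result. Section 3.2 gives a policy for weights that lie in a known envelope. Section 3.3 obtains such an envelope from sampled graphs. The proofs are in the Appendix and the Supplementary Material.

### 3.1 Watershed cuts, policies and the oracle

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and $m$ edges. Ties between weights are broken by a fixed order of the edges. Formally, the weight of $e$ is the pair $(w_e,e)$, compared lexicographically. The *height* of a path is its largest weight. We write $d_w(a,b)$ for the least height of a path from $a$ to $b$, with $d_w(a,a)=-\infty$, and $d_w(a,S)=\min_{s\in S}d_w(a,s)$.

**Definition 3.1 (Watershed cut)** *For a nonempty seed set $S$, let $T_w(S)$ be the minimum spanning tree (MST) of the graph $G/S$, in which all seeds are identified. In $G$ it is a spanning forest with one seed per tree. The watershed cut gives every node the label of the seed in its tree.*

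A *ground truth* is a labeling $\mathbf x$ of $V$. Its *cut set* $C(\mathbf x)$ consists of the edges whose ends have different labels. Seeds always carry their true labels. We start from given seeds $S_0$ showing at least two labels. A *policy* adaptively asks for labels $x_v$, adds these nodes to the seeds, and finally returns a labeling.

In the stochastic watershed cut the weights are random, and $p^S_v(l)$ is the probability that node $v$ receives label $l$ from the seeds $S$. The ground truth is *drawn from the model* if it is the watershed cut from $S_0$ under a hidden draw of the weights.

**Definition 3.2 (Oracle cost)** *The oracle cost $k_\delta(\mathbf x)$ is the least size of a set $S\supseteq S_0$ with $p^S_v(x_v)\ge 1-\delta$ for all $v\in V$.*

Any query rule that continues until the stochastic watershed cut is correct with this confidence ends with at least $k_\delta(\mathbf x)$ seeds, whatever estimator it uses.

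**Theorem 3.3 (Guidance against the oracle)** *Let the edge weights be independent, with arbitrary distributions. Let $0<\varepsilon<1$ and*
$$\delta=\frac{\varepsilon^5}{2^{24}\,m^5n^6}.$$
*There is a policy that samples $O\big((m/\varepsilon)\log(n/\varepsilon)\big)$ weight vectors and runs in time polynomial in $n$ and $1/\varepsilon$. With probability at least $1-\varepsilon$ over these samples, it has all of the following properties.*

1. *For every ground truth $\mathbf x$ it asks at most $48\,k\log_2(2n/k)$ queries, where $k=k_\delta(\mathbf x)$.*
2. *For every ground truth, the stochastic watershed cut from its final seeds equals its output with probability at least $1-\varepsilon$.*
3. *If $\mathbf x$ is drawn from the model, its output equals $\mathbf x$ with probability at least $1-\varepsilon$.*

### 3.2 Link instability within an envelope

The policy uses lower bounds on single weights and upper bounds on path heights.

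**Definition 3.4 (Envelope)** *An envelope consists of a weight vector $\ell$ and a symmetric function $\rho$ on pairs of nodes, with $\rho(a,a)=-\infty$ and $\rho(a,c)\le\max\{\rho(a,b),\rho(b,c)\}$. It covers $w$ if $w_e\ge\ell_e$ for all edges and $d_w\le\rho$ for all pairs.*

**Definition 3.5 (Blocks and unstable edges)** *The blocks are the sets $B(a,h)=\{v:\rho(a,v)<h\}$, together with $V$ and the singletons. The two blocks of an edge $e=(a,b)$ are $B(a,\ell_e)$ and $B(b,\ell_e)$. The edge is unstable for $S$ if one of its blocks contains no seed.*

For each $h$ the relation $\rho<h$ is an equivalence relation, and these relations grow with $h$. Any two blocks are therefore nested or disjoint, and the blocks form a tree under inclusion. We fix a largest child of every non-singleton block. The *representative* of a block is the node reached by descending through these children.

Under covered weights, only unstable edges can belong to the forest (Lemma 6.2). The policy queries until its current guess cuts no unstable edge.

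**Algorithm 3.2.1 Guidance within an envelope**

---

1. Number the nodes in depth-first preorder of the MST of $G$ under the weights $\ell$. Set $S=S_0$.
2. Let $y_v$ be the label of a seed whose number is closest to that of $v$.
3. If no edge in $C(\mathbf y)$ is unstable for $S$, return $\mathbf y$.
4. Otherwise choose such an edge $(a,b)$ and one of its blocks $B$ without a seed. Query $a$, $b$ and the representative of $B$. Add them to $S$ and go to step 2.

---

If every weight lies in an interval $[w_e^-,w_e^+]$, we can take $\ell=w^-$ and $\rho=d_{w^+}$.

**Theorem 3.6 (Bounded noise)** *Let $k$ be the least size of a set $S\supseteq S_0$ from which all weight vectors in the intervals produce $\mathbf x$. With the envelope above, Algorithm 3.2.1 asks at most $48\,k\log_2(2n/k)$ queries. It returns $\mathbf x$ whenever $\mathbf x$ is the watershed cut from $S_0$ for some weights in the intervals.*

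### 3.3 Envelopes from stochastic graphs

Intervals can be much too pessimistic. They allow all edges across an object to be high at the same time, however unlikely this is. We therefore estimate the path heights directly.

#### 3.3.1 Sampling scheme

**Algorithm 3.3.1 Sampled envelope**

---

1. Set $\eta=\varepsilon/(8m)$, $t=\lceil(3/\eta)\ln(2n^2/\varepsilon)\rceil$ and $j=\lceil 2\eta t\rceil$. Draw $t$ weight vectors.
2. Let $\ell_e$ be the $j$-th smallest sampled weight of $e$.
3. For $a\ne b$, let $\sigma(a,b)$ be the $j$-th largest sampled value of $d_w(a,b)$.
4. Let $\rho(a,b)$ be the least height of a path from $a$ to $b$ in the complete graph with weights $\sigma$.

---

The policy of Theorem 3.3 is Algorithm 3.2.1 with this envelope.

#### 3.3.2 Comparison with the oracle

Confidence alone does not imply correctness. Join a node $v$ to a background seed with weight 1. Give $v$ many further neighbors, each joined to a foreground seed with weight 2, and to $v$ with weight 0 or 3 by a fair coin. The true label of $v$ is always background. If we seed the neighbors whose true label is foreground, the stochastic watershed cut makes $v$ foreground with overwhelming probability.

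The envelope avoids this trap, because it covers the hidden weights on an event that does not depend on the seeds. The price is that a node is trusted only if it is reliably connected to one *particular* seed. The oracle needs less: a node may reliably reach the seed set while reaching each single seed only rarely. The main point of the proof is that this advantage is worth at most a factor of two (Lemma 6.5).

In *percolation* with parameters $p=(p_e)$, every edge is open independently with probability $p_e$. Let $u_p(A,B)$ be the probability that no open path joins the node sets $A$ and $B$, with $u_p(A,\emptyset)=1$.

**Theorem 3.7 (Isolation inequality)** *Let $z_1,\dots,z_N$ be distinct nodes of a finite graph, and let $p^1\le\dots\le p^N$ coordinatewise. Suppose that $u_{p^j}(z_j,z_i)\ge\alpha>0$ for all $i<j$. Then*
$$\prod_{j=2}^N u_{p^j}\big(z_j,\{z_1,\dots,z_{j-1}\}\big)\ \ge\ \Big(\frac{\alpha^2}{4N^3}\Big)^{N-1}.$$

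The bound does not depend on the size of the graph. The exponent 2 is optimal. Take a path of $N$ nodes whose edges are closed with probability $\alpha$, and list its two ends first. Every later factor is then at most $(N\alpha)^2$.

## 4 Evaluation against lower bounds

The bounds in this section hold for all policies, including randomized and computationally unbounded ones. There is one initial foreground seed $s_+$ and one initial background seed $s_-$. The ground truth is drawn from the model.

**Proposition 4.1 (The logarithm is needed)** *For all integers $j\ge1$ and $\lambda\ge2$ there is an instance with independent weights, $n=j(\lambda-1)+2$ and $k_0(\mathbf x)\le 2j+2$, on which success with probability $1/2$ requires a budget of $j\log_2\lambda-1$ queries.*

**Proof** Join $s_+$ and $s_-$ by $j$ internally disjoint paths of $\lambda$ edges, with independent uniform weights. Each path is cut at its heaviest edge, so there are $\lambda^j$ equally likely ground truths. The oracle seeds both ends of each cut edge. With its coins fixed, a policy has at most $2^Q$ possible outputs within $Q$ queries. ∎

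**Proposition 4.2 (The oracle must be confident)** *Let $n\ge22$ and $\delta\ge10/(n-2)$. There is an instance with independent weights and $\mathbb E\,k_\delta(\mathbf x)\le12$ on which every policy with a budget of $(n-2)/2$ queries succeeds with probability at most $e^{-5}$.*

**Proof** Put $\gamma=10/(n-2)$. Join each other node to $s_-$ with weight 1. Join it to $s_+$ with weight 2 with probability $\gamma$, and with weight 0 otherwise. The labels are independent, and the oracle seeds the background nodes. The policy guesses all unqueried labels correctly with probability at most $(1-\gamma)^{(n-2)/2}$. ∎

In particular, no policy can compete with an oracle that only has to make the winner-take-all segmentation correct.

**Proposition 4.3 (Independence is needed)** *For every integer $C\ge1$ there are arbitrarily large instances with dependent weights on which, for $\delta=n^{-C}$, every ground truth drawn from the model has $k_\delta(\mathbf x)=O(n^{3/4-1/(16C+8)})$, while success with probability $1/2$ requires a budget of $\Omega(n^{3/4}/\log n)$ queries. The implied constants depend on $C$.*

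The proof is in Section 8.

## 5 Conclusion

For exact segmentation under independent edge noise, knowing the ground truth saves a high-confidence oracle at most a logarithmic factor in user effort, and this factor is optimal. Achieving it requires no exact label probabilities and no posterior sampling.

Two questions remain open. Our value of $\delta$ is far below the necessary order $1/n$ and is not meant as a practical setting. We do not know the best exponent. We also do not know the right statement for approximate segmentation, where a small volume may be left wrong.

## 6 Appendix

### 6.1 General

**Lemma 6.1** *Let $S$ be nonempty and $e=(a,b)$.*

(a) *If $S\subseteq S'$, then $T_w(S')\subseteq T_w(S)$, and the two forests differ in $|S'|-|S|$ edges.*

(b) *If $e\in T_w(S)$, then $w_e\le\max\{d_w(a,S),d_w(b,S)\}$.*

(c) *If $w_e\le d_w(a,S)$, then $a$ and $b$ lie in the same tree of $T_w(S)$.*

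**Proof** An edge belongs to $T_w(S)$ exactly if its ends are not joined by lighter edges in $G/S$. The forest has $n-|S|$ edges. This gives (a) and (b).

For (c), suppose that $a$ and $b$ lie in different trees. Then $e\notin T_w(S)$, so the path between $a$ and $b$ in the MST of $G/S$ consists of lighter edges. It contains the path from $a$ to its seed. Hence $d_w(a,S)<w_e$. ∎

### 6.2 Guidance within an envelope

**Lemma 6.2** *If $w$ is covered, then every edge of $T_w(S)$ is unstable for $S$. The output of Algorithm 3.2.1 equals the watershed cut from its final seeds for every covered $w$. If $\mathbf x$ is the watershed cut from $S_0$ for a covered $w$, the output is $\mathbf x$.*

**Proof** By Lemma 6.1(b), an edge $e\in T_w(S)$ has an end $a$ with $\ell_e\le w_e\le d_w(a,s)\le\rho(a,s)$ for all $s\in S$. Thus $B(a,\ell_e)$ contains no seed.

Every round adds a new seed, so the algorithm stops. At that point $\mathbf y$ agrees with the seeds and cuts no unstable edge. It is therefore constant on the trees of $T_w(S)$, which proves the second claim.

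In the last case $\mathbf x$ is constant on the trees of $T_w(S_0)$. By Lemma 6.1(a) it is also constant on those of $T_w(S)$, and so $\mathbf x=\mathbf y$. ∎

Call the blocks of the edges in $C(\mathbf x)$ *critical*. Let $\kappa=\kappa(\mathbf x)$ be the number of inclusion-minimal critical blocks. These are pairwise disjoint.

**Lemma 6.3** *If the envelope covers some weight vector, Algorithm 3.2.1 asks at most $24\,\kappa\log_2(2n/\kappa)$ queries. If $\kappa\le2k$ and $k\le n$, this is at most $48\,k\log_2(2n/k)$.*

**Proof** Let $R$ contain one node from each minimal critical block. Then $|R|=\kappa$, and $R$ meets every critical block. Put $\Lambda=\log_2(2n/\kappa)\ge1$. We count two kinds of rounds.

*Rounds with $x_a\ne x_b$.* The block $B$ is critical, and its representative is a new seed. It suffices to count the representatives of blocks that meet $R$.

Call a block large if it has at least $n/\kappa$ nodes. The descent from a large block passes through an inclusion-minimal large block. There are at most $\kappa$ of these, so large blocks have at most $\kappa$ representatives.

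The remaining blocks that contain a given node of $R$ form a chain. Going down the chain, the representative changes only on passing to a child other than the chosen largest one. The size then at least halves. So each chain has at most $1+\log_2(n/\kappa)=\Lambda$ representatives. In total there are at most $2\kappa\Lambda$ rounds of this kind.

*Rounds with $x_a=x_b$.* Since $y_a\neq y_b$, some $v\in\{a,b\}$ has $y_v\ne x_v$ and becomes a seed. Call this a mistake. We count mistakes as in [11].

If $w$ is covered, then $d_\ell\le d_w\le\rho$, so $\ell$ is covered too. No edge of $C(\mathbf x)$ is unstable for $R$. By Lemma 6.2, $T_\ell(R)$ avoids $C(\mathbf x)$. The MST under $\ell$ is $T_\ell(\{z\})$ for any $z\in R$, so by Lemma 6.1(a) it contains at most $\kappa-1$ edges of $C(\mathbf x)$. A depth-first walk traverses each tree edge twice. Hence the numbering splits into fewer than $2\kappa$ maximal runs on which $\mathbf x$ is constant.

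Fix a run $I$, with positions $1,\dots,|I|$. At most one round has a mistake in $I$ while $I$ has no seed. Afterwards a mistake in $I$ lies to the left or to the right of all its seeds. Let $g$ be the position of the leftmost seed. A mistake at $i<g$ is caused by a seed at a position $\le0$, so $i\le g-i$. Thus $g$ at least halves. The right side is symmetric, and $I$ accounts for at most $1+2\log_2|I|$ rounds.

By concavity of the logarithm, the sum over all runs is at most $2\kappa+4\kappa\log_2(1+n/(2\kappa))\le6\kappa\Lambda$.

There are at most $8\kappa\Lambda$ rounds, each with at most three queries. The last claim is immediate for $k\le\kappa\le 2k$. For $\kappa<k$ it follows from $\kappa\log_2(k/\kappa)\le k$. ∎

**Proof of Theorem 3.6** Every weight vector in the intervals is covered, so Lemma 6.2 gives correctness.

Let $S$ be an optimal seed set, and suppose that it misses a critical block $B(a,\ell_e)$, where $e=(a,b)\in C(\mathbf x)$. Let $w$ equal $w^+$ except for $w_e=w_e^-$. A path from $a$ to $S$ that avoids $e$ has height at least $d_{w^+}(a,S)\ge w_e$. A path through $e$ also has height at least $w_e$. By Lemma 6.1(c), $a$ and $b$ receive the same label, a contradiction. Hence $\kappa\le k$, and Lemma 6.3 applies. ∎

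### 6.3 Stochastic watershed cut

In the next two lemmas $\mathbb P$ refers to a fresh weight vector $w$, with the envelope held fixed.

**Lemma 6.4** *With probability at least $1-\varepsilon$, the envelope from Algorithm 3.3.1 satisfies $\mathbb P(w\text{ is covered})\ge1-\varepsilon$ and, for all edges $e$ and all $a\ne b$,*
$$\mathbb P(w_e\le\ell_e)\ge\eta,\qquad \mathbb P\big(d_w(a,b)\ge\rho(a,b)\big)\ge\eta. \tag{1}$$

**Proof** If $\mathbb P(w_e\le\ell_e)<\eta$, then at least $2\eta t$ samples fell into the set $\{z:\mathbb P(w_e\le z)<\eta\}$, which has probability at most $\eta$. If $\mathbb P(w_e<\ell_e)>4\eta$, then fewer than $2\eta t$ samples fell into $\{z:\mathbb P(w_e<z)\le4\eta\}$, which has probability at least $4\eta$. By the Chernoff bound each of these failures has probability at most $e^{-\eta t/3}$.

The same argument with the order reversed gives
$$\mathbb P\big(d_w(a,b)\ge\sigma(a,b)\big)\ge\eta,\qquad \mathbb P\big(d_w(a,b)>\sigma(a,b)\big)\le4\eta.$$
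The total failure probability is at most $2n^2e^{-\eta t/3}\le\varepsilon$.

Assume that nothing fails. Then (1) holds because $\rho\le\sigma$. If $d_w\le\sigma$ on the $n-1$ pairs of an MST for $\sigma$, then $d_w\le\rho$ on all pairs. So $w$ is covered except with probability $4\eta(m+n-1)\le\varepsilon$. ∎

**Lemma 6.5** *Let the weights be independent, let (1) hold, and let $\delta=\eta^5/(512\,n^6)$. Then $\kappa(\mathbf x)\le2k_\delta(\mathbf x)$ for every $\mathbf x$.*

**Proof** Let $S$ be an optimal seed set of the oracle and $k=|S|$. Let $u_h$ denote disconnection probabilities when the edges with $w_e<h$ are open. This is a percolation whose parameters increase with $h$.

*Step 1: critical blocks reach the seeds reliably.* Let $e=(a,b)\in C(\mathbf x)$, and let $d'$ be the least height of a path from $a$ to $S$ that avoids $e$, or $+\infty$ if there is none. The events $w_e\le\ell_e$ and $d'\ge\ell_e$ are independent. Together they imply $w_e\le d_w(a,S)$, and then Lemma 6.1(c) gives $a$ or $b$ a wrong label. Their intersection thus has probability at most $2\delta$. Using (1) and $d_w(a,S)\le d'$, we get
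$$u_{\ell_e}(a,S)\le\frac{2\delta}{\eta}=\gamma^2,\qquad\text{where }\gamma=\frac{\eta^2}{16n^3}. \tag{2}$$

*Step 2: few of them rely on a single seed.* Write the minimal critical blocks as $B(a_j,h_j)$ with $h_1\le\dots\le h_\kappa$. Here $a_j$ is an end of an edge $e_j\in C(\mathbf x)$ and $h_j=\ell_{e_j}$. The blocks are disjoint, so $\rho(a_j,a_i)\ge h_j$ for $i\ne j$. By (1),
$$u_{h_j}(a_j,a_i)\ge\eta. \tag{3}$$

Call $j$ *tied* to $s\in S$ if $u_{h_j}(a_j,s)<\eta/2$. This includes the case $a_j=s$. If $i<j$ were tied to the same seed, then
$$u_{h_j}(a_j,a_i)\le u_{h_j}(a_j,s)+u_{h_i}(a_i,s)<\eta,$$
contrary to (3). So at most $k$ indices are tied.

*Step 3: few of them are untied.* Let $\kappa'$ be the number of untied indices. List first the $k$ seeds, with all edges closed. Then list the untied $a_j$ in order, each with the percolation at level $h_j$. These are $k+\kappa'\le n$ distinct nodes, and Theorem 3.7 applies with $\alpha=\eta/2$.

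By (2), every untied node contributes a factor of at most $\gamma^2$. Therefore $\gamma^{2\kappa'}\ge\gamma^{k+\kappa'-1}$. Since $\gamma<1$, this gives $\kappa'<k$. ∎

**Proof of Theorem 3.3** With $\eta=\varepsilon/(8m)$, the value of $\delta$ in Lemma 6.5 is the one in the theorem. Assume the conclusion of Lemma 6.4. Property 1 follows from Lemmas 6.5 and 6.3. Properties 2 and 3 follow from Lemma 6.2, applied to a fresh weight vector and to the hidden one, respectively. Both algorithms run in polynomial time. ∎

# Supplementary Material

Section 7 proves Theorem 3.7, and Section 8 proves Proposition 4.3.

## 7 Proving the isolation inequality

**Intuition** Suppose that all terminals are hard to isolate, although every pair is easy to separate. We show that dropping a terminal from the list then hardly changes the isolation probabilities of the others. Dropping all but two gives a contradiction. To handle growing parameters, we follow a potential that may group reliably connected terminals at a fixed price.

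We may assume that all parameters are below 1. Indeed, scaling them down preserves the hypothesis, and the conclusion is continuous in the parameters. All disconnection events then have positive probability. We write $A\leftrightarrow B$ if an open path joins $A$ and $B$, and we omit $p$ when it is fixed. Let $C_A$ be the set of edges on open paths starting in $A$.

We use two published inequalities.

- **Harris** [15]. Two decreasing events are positively correlated.
- **Van den Berg, Häggström and Kahn** [16, Theorem 1.4, and Theorem 2.1 with $q=1$]. Let $A$ and $B$ be disjoint node sets. Let $\mathcal E$ be an increasing event determined by $C_A$, and $\mathcal F$ a nonempty decreasing event determined by $C_B$. Then
$$\mathbb P(\mathcal E\mid A\not\leftrightarrow B,\ \mathcal F)\ge\mathbb P(\mathcal E\mid A\not\leftrightarrow B). \tag{4}$$

Part (b) of the next lemma and its method of proof are due to Kozma and Nitzan [17, Lemma 2].

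**Lemma 7.1** *Let $X_1,\dots,X_r$, with $r\ge2$, partition a node set $X$, and let $Y$ be disjoint from $X$. Put $\varphi_i=\mathbb P(X_i\leftrightarrow Y\mid X_i\not\leftrightarrow X\setminus X_i)$. Then:*

(a) *$\prod_i(1-\varphi_i)\ge u(X,Y)$. Equivalently,*
$$\prod_i u\big(X_i,(X\cup Y)\setminus X_i\big)\ \ge\ u(X,Y)\prod_i u(X_i,X\setminus X_i).$$

(b) *If $Y$ is a single node, then $\sum_i\varphi_i\le1$.*

**Proof** Let $\mathcal M$ be the event that the $X_i$ are pairwise disconnected, and let $\mathcal E_i=\{X_i\leftrightarrow Y\}$. The event $\mathcal M$ is the intersection of $\{X_i\not\leftrightarrow X\setminus X_i\}$ with a decreasing event determined by $C_{X\setminus X_i}$. The same holds for $\mathcal M\cap\mathcal E_1^c\cap\dots\cap\mathcal E_{i-1}^c$. By (4),
$$\mathbb P(\mathcal E_i\mid\mathcal M)\ge\varphi_i,\qquad \mathbb P(\mathcal E_i\mid\mathcal M,\mathcal E_1^c,\dots,\mathcal E_{i-1}^c)\ge\varphi_i .$$

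If $Y$ is a single node, the $\mathcal E_i$ are disjoint on $\mathcal M$, and the first bound gives (b). The second bound and the chain rule give $\mathbb P(X\not\leftrightarrow Y\mid\mathcal M)\le\prod_i(1-\varphi_i)$. By Harris' inequality the left side is at least $u(X,Y)$. ∎

**Lemma 7.2** *Let $D$ be a set of $r\ge2$ nodes with $u(a,b)\ge\theta>0$ for all distinct $a,b\in D$. Put $\pi_a(D)=u(a,D\setminus a)$. Then*
$$\prod_{a\in D}\pi_a(D)\ge\Big(\frac{\theta^2}{4r}\Big)^{r-1}.$$

**Proof** *Step 1: dropping one terminal.* Let $r\ge3$, let $a,s\in D$ be distinct, and let $Y=D\setminus\{a,s\}$. Lemma 7.1(a), with the parts $\{a\}$ and $\{s\}$, gives
$$u(\{a,s\},Y)\le\pi_a(D)\,\pi_s(D)/\theta^2.$$
If $a\not\leftrightarrow Y$, then either $a$ is also disconnected from $s$, or both $a$ and $s$ are disconnected from $Y$. Hence
$$\pi_a(D\setminus s)\le\pi_a(D)\Big(1+\frac{\pi_s(D)}{\theta^2}\Big). \tag{5}$$

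*Step 2: some terminal is easy to isolate.* Let $\Pi(D)=\max_a\pi_a(D)$. From (5) and $1/(1+z)\ge1-z$ we obtain
$$\frac1{\Pi(D\setminus s)}\ge\frac1{\Pi(D)}-\frac1{\theta^2}.$$
For two terminals, $\Pi\ge\theta\ge\theta^2$. By induction, $1/\Pi(D)\le(r-1)/\theta^2$.

*Step 3: the product.* We use induction on $r$. For $r=2$ the product is at least $\theta^2$. For $r\ge3$, choose $s$ with $\pi_s(D)=\Pi(D)$, and put $\varphi_a=1-\pi_a(D)/\pi_a(D\setminus s)$ for $a\ne s$. Lemma 7.1(b), applied to the singletons of $D\setminus s$ and $Y=\{s\}$, gives $\sum_a\varphi_a\le1$.

All $\varphi_a$ except a largest one are at most $1/2$. They satisfy $1-\varphi_a\ge4^{-\varphi_a}$, so the product of these factors is at least $1/4$. We bound the remaining factor by (5). This gives
$$\frac{\prod_{a\in D}\pi_a(D)}{\prod_{a\ne s}\pi_a(D\setminus s)}
=\pi_s(D)\prod_{a\ne s}(1-\varphi_a)
\ge\frac{1}{4\big(1/\pi_s(D)+1/\theta^2\big)}\ge\frac{\theta^2}{4r}.$$
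The induction hypothesis for $D\setminus s$ completes the proof. ∎

**Lemma 7.3** *Let $2\le|X|\le N$, $\theta>0$ and $c=\theta^2/(4N)$. Suppose that every partition of $X$ into $r\ge2$ parts satisfies $\prod_i u(X_i,X\setminus X_i)<c^{r-1}$. Then $u(a,b)<N\theta$ for all distinct $a,b\in X$.*

**Proof** Start with the partition into singletons. Given a partition with $r\ge2$ parts, contract each part to one node. Loops are dropped, and parallel edges are merged into one edge that is open if one of them is. This does not change the probabilities $u(X_i,X\setminus X_i)$. By Lemma 7.2, some two parts are disconnected in the contracted graph with probability less than $\theta$. Record this event, merge the two parts, and repeat.

The procedure is deterministic and records $|X|-1$ events. Suppose that none of them occurs. Then, by induction, every part at every stage lies within one open cluster of the original graph, because contracting such parts does not change connectivity. So $X$ lies within one cluster, except with probability less than $N\theta$. ∎

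**Proof of Theorem 3.7** Put $\theta=\alpha/N$ and $c=\theta^2/(4N)=\alpha^2/(4N^3)$. Write $Z_j=\{z_1,\dots,z_j\}$ and $u_j=u_{p^j}$. Define
$$\Theta_j=\max_{\mathcal P}\ c^{\,j-|\mathcal P|}\prod_{X\in\mathcal P}u_j(X,Z_j\setminus X),$$
where $\mathcal P$ ranges over the partitions of $Z_j$. This is a multiplicative form of the Dilworth truncation [19].

We have $\Theta_1=1$, and the partition with one part shows that $\Theta_N\ge c^{N-1}$. It therefore suffices to prove, for $j\ge2$, that
$$\Theta_j\le u_j(z_j,Z_{j-1})\,\Theta_{j-1}. \tag{6}$$

Choose a maximizer $\mathcal P$ for $\Theta_j$ with as many parts as possible. Let $X$ be the part containing $z_j$, and suppose that $|X|\ge2$. Splitting $X$ into $r\ge2$ parts strictly lowers the value, so
$$\prod_i u_j(X_i,Z_j\setminus X_i)<c^{\,r-1}\,u_j(X,Z_j\setminus X).$$
Lemma 7.1(a), with $Y=Z_j\setminus X$, turns this into $\prod_i u_j(X_i,X\setminus X_i)<c^{r-1}$. Lemma 7.3 now gives $u_j(z_j,z_i)<N\theta=\alpha$ for any other $z_i\in X$. This contradicts the hypothesis.

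Hence $X=\{z_j\}$. The other parts form a partition of $Z_{j-1}$, and the exponent of $c$ is the same for it. Each such part $X'$ satisfies
$$u_j(X',Z_j\setminus X')\le u_{j-1}(X',Z_{j-1}\setminus X'),$$
because $p^{j-1}\le p^j$ and $Z_{j-1}\subseteq Z_j$. This proves (6). ∎

## 8 A lower bound for dependent weights

**Intuition** A small flipped region is hidden on one of many lines. A few points meet all these lines, and seeding them protects against fresh noise. The hidden region, however, is arranged to avoid exactly those points.

**Proof of Proposition 4.3** Let $r=4C+2$ and let $q$ be a large prime. Let $Z$ contain each point of the plane $\mathbb F_q^2$ independently with probability $p=q^{-1-1/r}$. A line is *rich* if it contains at least $r$ points of $Z$. Call $Z$ *regular* if

- $|Z|\le2q^{1-1/r}$,
- at least $q/(2\,r!)$ lines are rich, and
- no point outside $Z$ lies on more than $\ln q$ rich lines.

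*Regularity has probability $1-o(1)$.* The first condition follows from the Chernoff bound.

Each of the $q^2+q$ lines is rich with probability $(1-o(1))/(r!\,q)$. Two lines share at most one point, so the covariance of their indicators is at most $p(qp)^{2r-2}=q^{-3+1/r}$. The number of rich lines thus has variance $o(q^2)$, and Chebyshev's inequality gives the second condition.

Given that a point is outside $Z$, the $q+1$ lines through it are rich independently, each with probability at most $1/q$. At least $j=\lceil\ln q\rceil$ of them are rich with probability at most $2^j/j!=o(q^{-2})$. A union bound gives the third condition.

*The instance.* Take the complete graph on $s_+$, $s_-$, one node $b_L$ for each line $L$, and $q^2$ disjoint copies of the plane. Thus $n=\Theta(q^4)$. Draw $Z$ conditioned on being regular. Then draw a uniform rich line $L_0$ and a uniform copy, and let $K$ be the set $L_0\setminus Z$ in that copy. The weights are:

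- 0 inside $K$, between $b_L$ and $s_+$ for rich $L$, and between $b_L$ and $s_-$ for all other $L$;
- 1 between $K$ and $b_{L_0}$;
- 2 between $s_-$ and every copied point;
- 3 on all remaining edges.

The true foreground consists of $s_+$, the nodes $b_L$ of the rich lines, and $K$.

*The oracle.* It seeds $s_\pm$, all nodes $b_L$, the whole copy containing $K$, and the points of $Z$ in every copy. These are $O(q^{3-1/r})=O(n^{3/4-1/(4r)})$ seeds, and all unseeded nodes are truly background.

Consider a fresh draw $Z',L_0',K'$. Unseeded nodes outside $K'$ attach to $s_-$. If $K'$ lies in the fully seeded copy or contains a seed, it is labeled correctly. Otherwise it receives the true label of $b_{L_0'}$. An error therefore requires a line $L$ that is rich for $Z$ and satisfies $L\cap Z\subseteq Z'$. Allowing a factor 2 for the conditioning, this has probability at most $2(q^2+q)p^r\le4q^{1-r}\le n^{-C}$.

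*The policy.* Reveal $Z$ for free and fix the coins of the policy. There remain $M\ge q^3/(2\,r!)$ equally likely choices of $K$. They are distinct, since $|L_0\setminus Z|\ge2$. A query only tells whether a node lies in $K$, and each node does so for at most $\ln q$ choices.

Follow the policy along the branch on which it never finds a node of $K$. With a budget of $Q$ queries, at most $Q\ln q$ choices leave this branch, and the output on the branch is correct for at most one choice. The success probability is at most $(Q\ln q+1)/M$. To reach $1/2$ the policy needs $Q=\Omega(q^3/\log q)=\Omega(n^{3/4}/\log n)$. ∎
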